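# What Does Complete Size Inference for Coq Cost?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chan, Li and Bowman give a size inference algorithm for CIC^∗, a sized type theory modelled on Coq's core calculus. They prove it sound, conjecture that it is complete, and find it slow in practice.

We refute the conjecture and give an algorithm that is both sound and complete. It describes all valid annotations of a program by one quantifier-free Presburger formula. The result assumes that an unsized type checker, which expands definitions and normalizes types, halts on the program. It concerns a presentation of CIC^∗ in which uses of definitions carry their instances and the conversion rule doesn't recheck its target type.

When the running time of that checker is given in unary, size inference is NP-complete. Either omitted position annotations or size-polymorphic definitions suffice for hardness. In terms of program length, inference is PSPACE-hard with type aliases, and some programs need exponentially many size variables in every valid annotation. With large elimination, it has no primitive recursive time bound.

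## 1 Introduction

A dependently typed proof assistant can admit a recursive function only when it knows that the function terminates. Sized types put this knowledge in the type system. The type Nat^s contains the numbers below the size s, and a fixpoint that receives an argument of size υ+1 may call itself only at size υ. Types also relate results to arguments, so a function of type Nat^υ → Nat^υ can be used inside a recursive call without inspecting its code.

Coq programs contain no sizes, so the sizes must be inferred. Chan, Li and Bowman (2019) design the calculus CIC^∗ and an inference algorithm for this purpose. Their main theorem says that the algorithm's output is well typed. They conjecture the converse, that every program with a valid annotation is accepted. They also measure a large slowdown, which they trace to constraint solving over a growing number of size variables.

The following program shows that the converse fails.

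```coq
Fixpoint f (n : nat) : nat :=
  match (fix z (m : nat) : nat := O) (S n) with
  | O => O
  | S k => f k
  end.
```

The inner fixpoint `z` can be typed as size preserving, or as returning something small whatever its input. Neither typing subsumes the other. Their algorithm commits to the first, while `f` needs the second.

So is there a complete algorithm, and how much of the cost belongs to the problem itself?

We answer these questions for CIC^∗ under the conventions of Section 2.3. Let N(𝒫) be the running time, on a program 𝒫, of an unsized type checker that copies each definition to its uses and normalizes the types it compares.

- **Complete inference.** Whenever N(𝒫) is finite, we compute in time polynomial in N(𝒫) a Presburger formula whose solutions give exactly the valid annotations of 𝒫 (Theorems 5.3 and 5.4). This covers cumulative universes, impredicative Prop, local and global definitions, and mutual (co)fixpoints.
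- **Exact complexity.** With N(𝒫) given in unary, typability is NP-complete. It is NP-hard for simply typed terms without definitions (Theorem 6.2). It is also NP-hard for programs with definitions whose position annotations are supplied (Theorem 6.4).
- **The explosion is forced.** With type aliases, typability is PSPACE-hard in the length of the program. Some typable programs with O(n²) definitions of bounded size need 2^n size variables (Theorem 6.5).
- **Evaluation is forced.** With large elimination, no algorithm with primitive recursive running time accepts all typable programs and rejects all divergent ones. This holds even for programs whose unsized typing is easy (Theorem 6.6).

We do not prove normalization of CIC^∗, so finiteness of N(𝒫) is a hypothesis of the first result. The lower bounds need no such hypothesis.

Section 2 explains the sources of difficulty. Sections 3 and 4 present the calculus and the facts we need about it. Section 5 gives the algorithm and Section 6 the lower bounds. Sections 7 and 8 discuss earlier work and conclude. The proof of the main theorem is in Appendix A.

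## 2 Overview

| Feature | Barthe et al. (2005, 2006) | Chan et al. | This paper |
|---|---|---|---|
| Position annotations | supplied | inferred | inferred |
| Size-polymorphic definitions | no | yes | yes |
| Constraints | weighted graph | weighted graph | Presburger formula |
| Sound | yes | yes | yes |
| Complete, if normalization halts | yes | no | yes |

*Table 1. Size inference algorithms for sizes built from variables, successor and ∞.*

### 2.1 Position Annotations

A position annotation ∗ marks a place in the type of a fixpoint that shares the size variable of the recursive argument. Without these marks, inference must choose between incomparable typings, as it must for `z` above. Choices made in nested fixpoints interact, because no size lies below two different size variables.

### 2.2 Definitions

A definition is stored with one annotation, and each use must be a substitution instance of it. If its body requires a ⊑ b with b finite, the annotation must fix a number ν with b = a+ν. All uses share this ν. The resulting equations have three unknowns, so they are not difference constraints.

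### 2.3 Conventions

An exact characterization needs a fully fixed set of rules. We follow Chan et al., with three conventions.

1. They write a use of a definition x:t:=e as x^ρ, where ρ is a size substitution. We record the instance itself, writing x⟨ρe:ρt⟩, and ρ acts on every size in e and t. We also merge the local and global environments.
2. We identify ∞+1 with ∞, and take convertibility to be the equivalence generated by reduction and η.
3. Our conversion rule omits the premise that its target is a type, and we check each type where the program writes it. This is how the soundness proof of Chan et al. uses the rule. We don't claim that the two forms of the rule derive the same judgements. The usual argument would need subject reduction, which fails for cofixpoints.

Proposition 5.1 and Theorem 6.2 involve no definitions and only well-formed types, so they hold for the original rules too.

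## 3 CIC^∗

### 3.1 Syntax

A *size* is ∞ or υ+n, where the *base* υ is a size variable and the *offset* n is a natural number. We write s ⊑ r if r = ∞, or if s and r have the same base and the offset of s is at most that of r. Universes U are ordered by Prop < Set < Type₁ < Type₂ < ⋯. *Bare terms* are

```
e,t,P ::= x | x⟨e:t⟩ | U | Πx:t.t | λx:t.e | e e | let x:t := e in e | I | c
        | case_P e of ⟨c_j ⇒ e_j⟩
        | fix_m ⟨f_k^(n_k) : t_k := e_k⟩ | cofix_m ⟨f_k : t_k := e_k⟩
```

Here I and c range over the (co)inductive types and constructors of a fixed signature, and n_k is the index of the recursive argument. Defined names are kept apart from variables and are used only in the form x⟨e:t⟩. In an input program, these copies are attached mechanically.

The types on λ and let, the motive P, and the types t_k are called *ascriptions*. A *sized term* gives each occurrence of a type name I a label:

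- a size, if the occurrence is outside all ascriptions;
- a *flag* ∗ or ∘, if it is inside exactly one ascription and that ascription is the type of a (co)fixpoint;
- the blank label ∘ otherwise.

The erasure |t| makes all labels blank. The erasure |t|^υ turns sizes with base υ into ∗ and makes all other labels blank. Term substitution blanks the labels that it moves into an ascription.

An *environment* Γ is a list of assumptions (x:t) and definitions (x:t:=e). A *program* is an environment of bare terms. We write SV(e) for the size variables of e, and SV(Γ) for those in the types of the assumptions of Γ.

One may either count or ignore the component t of x⟨e:t⟩ in SV. Counting it follows the text of Chan et al. Ignoring it lets a fixpoint such as their `div` use an earlier definition at its recursion size. All our results hold for both choices.

### 3.2 Reduction and Convertibility

The following steps may be applied anywhere in a term. Constructors in them are fully applied, and q_k is the kth component of a fix block in μ and of a cofix block in ν.

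```
β  (λx:t.e) a                → e[x:=a]
η  λx:t. e x                 → e                          (x not free in e)
δ  x⟨e:t⟩                    → e
ζ  let x:t := e₁ in e₂       → e₂
ι  case_P (c_j p̄ ā) of ⟨…⟩   → e_j ā
μ  q_m b̄ (c p̄ ā)            → e_m[f̄:=q̄] b̄ (c p̄ ā)      (b̄ has length n_m−1)
ν  case_P (q_m b̄) of ⟨…⟩     → case_P (e_m[f̄:=q̄] b̄) of ⟨…⟩
```

Rule ζ needs no substitution because each use of x already holds its instance. Convertibility ≈ is the equivalence relation that these steps generate.

### 3.3 Subtyping and Positivity

A *head* h is a universe or a type name I^s. Universes are ordered as above. We put I^s ≤ I^r if I is inductive and s ⊑ r, or if I is coinductive and r ⊑ s. Subtyping is the least transitive relation that contains ≈ and the order on heads, and in which t ≤ u implies t a ≤ u a and Πx:v.t ≤ Πx:v.u. It is closed under term substitution, by induction on this definition.

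The judgement υ pos t is the least one that is closed under ≈ and holds in these cases:

- υ ∉ SV(t);
- t = Πx:v.u, with υ ∉ SV(v) and υ pos u;
- t = I^s ā, with I inductive and υ ∉ SV(ā).

The judgement υ neg t is defined in the same way with I coinductive.

### 3.4 Typing and Well-Formedness

Let axiom(Prop) = axiom(Set) = Type₁ and axiom(Type_i) = Type_(i+1). Let rule(U₁,U₂) be Prop if U₂ = Prop, and max(U₁,U₂) otherwise. Given cumulativity, this monotone function yields the usual product rules.

A type I may be eliminated into every universe, unless it lives in Prop and is neither empty nor a singleton. In that case it may be eliminated only into Prop. So the allowed universes are downward closed.

Suppose I has parameters Δ_p, indices Δ_I and universe U_I, and its constructor c_j has arguments Δ_j and indices t̄_j. All sizes in the signature are ∞. Write Δ_j^s for Δ_j with I^∞ replaced by I^s, and [p̄] for instantiation of the parameters.

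```
indtype(I)             = ΠΔ_p. ΠΔ_I. U_I
constrtype(c_j,s)      = ΠΔ_p. ΠΔ_j^s. I^(s+1) dom(Δ_p) t̄_j
motivetype(p̄,U,I^s)    = ΠΔ_I[p̄]. I^s p̄ dom(Δ_I) → U
branchtype(p̄,c_j,s,P)  = ΠΔ_j^s[p̄]. P t̄_j[p̄] (c_j p̄ dom(Δ_j))
```

The typing rules are as follows.

```
(var)    (x:t) ∈ Γ  ⟹  Γ ⊢ x : t
(def)    Γ = Γ₁(x:t:=e)Γ₂,  Γ₁ ⊢ ρe : ρt  ⟹  Γ ⊢ x⟨ρe:ρt⟩ : ρt
(univ)   Γ ⊢ U : axiom(U)
(ind)    Γ ⊢ I^s : indtype(I)
(constr) Γ ⊢ c : constrtype(c,s)
(pi)     Γ ⊢ t : U₁,  Γ(x:t) ⊢ u : U₂  ⟹  Γ ⊢ Πx:t.u : rule(U₁,U₂)
(lam)    Γ ⊢ t : U,  Γ(x:t) ⊢ e : u  ⟹  Γ ⊢ λx:|t|.e : Πx:t.u
(app)    Γ ⊢ e₁ : Πx:t.u,  Γ ⊢ e₂ : t  ⟹  Γ ⊢ e₁ e₂ : u[x:=e₂]
(let)    Γ ⊢ t : U,  Γ ⊢ e₁ : t,  Γ(x:t:=e₁) ⊢ e₂ : u
         ⟹  Γ ⊢ let x:|t| := e₁ in e₂ : u
(conv)   Γ ⊢ e : t,  t ≤ u  ⟹  Γ ⊢ e : u
(case)   Γ ⊢ e : I^(s+1) p̄ ā,  Γ ⊢ P : motivetype(p̄,U,I^(s+1)),
         I may be eliminated into U,  Γ ⊢ e_j : branchtype(p̄,c_j,s,P) for all j
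         ⟹  Γ ⊢ case_|P| e of ⟨c_j ⇒ e_j⟩ : P ā e
(fix)    for all k:  Γ ⊢ t_k : U_k,  Γ(f̄:t̄) ⊢ e_k : t_k[υ_k:=υ_k+1],
                     υ_k ∉ SV(Γ,e_k),  t_k is admissible for υ_k
         ⟹  Γ ⊢ fix_m ⟨f_k^(n_k) : |t_k|^(υ_k) := e_k⟩ : t_m[υ_m:=s]
```

Rule (cofix) has the same form as (fix). The two differ in what *admissible* means.

- For a fixpoint, t_k ≈ ΠΔ.Πx:I^(υ_k) ā.u, where I is inductive, Δ has length n_k−1, υ_k ∉ SV(Δ,ā), and υ_k pos u.
- For a cofixpoint, t_k ≈ ΠΔ.I^(υ_k) ā, where I is coinductive, υ_k ∉ SV(ā), and υ_k neg v for each type v in Δ.

An environment is *well formed* if each declared type has a universe as its type and each body has its declared type, in the environment that precedes the declaration. An *annotation* of a program is a sized environment that erases to it. A program is *typable* if it has a well-formed annotation.

## 4 Metatheoretical Results

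### 4.1 Confluence

Convertibility ignores the domains of abstractions. Indeed, λx:t′.(λx:t.e) x reduces to λx:t.e by η and to λx:t′.e by β. We write t↓ for a normal form of the term obtained from t by replacing every λ-domain with Prop.

**Lemma 4.1 (Normal forms).** If t↓ exists, then it is unique, t ≈ t↓, and SV(t↓) ⊆ SV(t). Moreover, t ≈ u if and only if u↓ exists and equals t↓.

**Proof.** Replacing domains with Prop sends each step to at most one step. So it suffices to prove confluence for terms whose domains are all Prop.

First allow arbitrary labels and never blank them. The rules then form a left-linear higher-order rewrite system. Its only critical pairs are the two between β and η, and both are trivial. Such systems are called weakly orthogonal and are confluent (van Oostrom and van Raamsdonk, 1994).

No step inspects a label, and no subterm ever leaves an ascription. Blanking after each step therefore gives the same result as blanking once at the end, so confluence carries over to sized terms. Finally, steps only copy or discard sizes, and nothing leaves the type component of x⟨e:t⟩. This gives the inclusion for either choice of SV. ∎

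### 4.2 Subtyping on Normal Forms

*Head contexts* are given by H ::= □ | H a | Πx:t.H. A term has at most one decomposition H[h] with h a head. Write t ≼ u if t = u, or if t = H[h] and u = H[h′] with h ≤ h′. Uniqueness of the decomposition makes ≼ transitive.

**Lemma 4.2 (Subtyping).** Suppose t↓ exists. Then t ≤ u if and only if u↓ exists and t↓ ≼ u↓.

**Proof.** By induction on its derivation, t ≤ u is a chain whose links are conversions or have the form H[h] ≤ H[h′] with h ≤ h′. Conversions preserve the normal form by Lemma 4.1.

For the other links, no node on the path to the hole is ever the root of a redex, since the function part of an application on that path begins with a product or a head. Thus H[h] and H[h′] normalize by normalizing the same side terms of H. Their normal forms are related by ≼, and transitivity finishes this direction. Conversely, t ≈ t↓ ≤ u↓ ≈ u. ∎

**Lemma 4.3 (Positivity and admissibility).** Suppose t↓ exists.

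1. We have υ pos t if and only if either υ ∉ SV(t↓), or t↓ = ΠΔ.I^s ā with I inductive and υ ∉ SV(Δ,ā). The same holds for neg with I coinductive.
2. The type t is admissible for υ if and only if t↓ itself has the required form and satisfies the side conditions.

**Proof.** Products and applied type names normalize componentwise, and normalization adds no size variables. The forward direction of (1) follows by induction on positivity, using Lemma 4.1 for conversion. The forward direction of (2) follows from the same facts and closure of pos and neg under ≈. Both converses follow from t ≈ t↓. ∎

## 5 Size Inference

In examples, Nat : Set has constructors O and S. We write `case e of (a; b)` for a case expression with branches a and b, whose motive is constant unless shown. Unless stated otherwise, bound variables have type Nat, and a fixpoint has type Nat → Nat and recurses on its first argument. Let

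```
z := fix z := λm. O
```

### 5.1 Incompleteness of the Earlier Algorithm

**Proposition 5.1.** The term `fix f := λn. case (z (S n)) of (O; λk. f k)` is typable, but the algorithm of Chan et al. rejects it. Hence their conjecture "Completeness (check/infer)" is false, as is the statement "Completeness (well-formedness)" that they derive from it.

**Proof.** Give f the type Nat^υ → Nat^∞. Type z by (fix) with t = Nat^τ → Nat^(υ+1), which is possible because O : Nat^(υ+1). Instantiate τ with υ+2. Then the target has type Nat^(υ+1), so k : Nat^υ and the call f k is well typed.

Their rule a-fix puts ∗ on both occurrences of Nat in the type of z. It removes the second only if their procedure RecCheck fails on z itself. Call the two position variables τ and τ′. The constraints for z are a = τ+1, b+1 ⊑ τ′+1 and τ′ ⊑ τ′+1, with a and b fresh. RecCheck adds constraints making τ the least of these variables, including τ ⊑ τ′. It finds no negative cycle and no connection to the environment, so it succeeds.

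Let σ be the recursion variable of f. The rest of the term forces σ+2 ⊑ τ ⊑ τ′ ⊑ σ+1. This is a negative cycle through σ, so RecCheck fails on f, with or without ∗ on its result. ∎

### 5.2 Preliminaries

A *template* is a sized term whose labels may be symbolic. A symbolic size is ∞ or X+n for a size unknown X, and a flag may be a Boolean unknown. For a bare term t, the template fresh(t) has a new unknown at every size and flag position. Every sized term that erases to t is therefore θ(fresh(t)) for some valuation θ. Applied to a term with flags, fresh first erases them.

We normalize templates by leftmost-outermost reduction. Steps don't inspect labels, so θ(A↓) = (θA)↓.

Enumerate the size variables as υ₁, υ₂, …. We represent a size unknown X by natural numbers b_X and o_X. They denote ∞ if b_X = 0, and υ_(b_X)+o_X otherwise. For S = X+n, put b_S = b_X and o_S = o_X+n. Put b_∞ = o_∞ = 0. A *formula* is a Boolean combination of linear inequalities over such numbers and of flag unknowns.

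**Lemma 5.2 (Encoding).** Each of the following conditions on θ is expressed by a formula computable in polynomial time. Auxiliary unknowns are read existentially, and θY is required to be a size variable.

1. θA ≼ θB, for normal templates A and B.
2. θY ∉ SV(θA); and θY pos θA or θY neg θA, for normal A.
3. θA′ = |θA|^(θY).
4. θA′ = (θA)[θY:=θZ], for a symbolic size Z.
5. (θE′,θA′) = (ρθE,ρθA) for some size substitution ρ.

**Proof.** The basic conditions are these.

```
S = R               b_S = b_R ∧ (b_S = 0 ∨ o_S = o_R)
S ⊑ R               b_R = 0 ∨ (b_S = b_R ∧ o_S ≤ o_R)
Y is a variable     b_Y ≠ 0 ∧ o_Y = 0
S has base Y        b_S = b_Y
shift(R,Z,S)        b_R = b_Z ∧ (b_Z = 0 ∨ o_R = o_Z + o_S)
```

The last says that R is Z plus the offset of S.

For (1), the erasures must agree, except possibly in a head universe. Compare the heads, if there are any, and equate all other labels. For (2), test the base of each size at a position where Y is forbidden, using Lemma 4.3 for pos and neg.

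In (3)–(5) the erasures must agree. For (3), a flag is ∗ exactly when the corresponding size has base Y. For (4), equate the flags. For corresponding sizes S in A and R in A′, require shift(R,Z,S) if S has base Y, and R = S otherwise.

For (5), equate the flags, and list the corresponding sizes as S_i and R_i. Introduce an unknown Z_i for the value of ρ at the base of S_i. Require R_i = ∞ if S_i = ∞, and shift(R_i,Z_i,S_i) otherwise. Also require Z_i = Z_j whenever S_i and S_j have the same base. ∎

### 5.3 Inference Algorithm

The procedure infer(Γ,E) takes templates and returns a template for the type. The command `emit` adds a conjunct from Lemma 5.2 to a formula. The command `require` tests a condition that doesn't involve labels. If the test fails, the run stops with the formula *false*.

The unknowns X and Y_k are new at each call. The notation A[Y:=Z] means a fresh copy of A constrained by Lemma 5.2(4).

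```
sort(Γ,A):     require infer(Γ,A)↓ = U;  return U
check(Γ,E,A):  emit infer(Γ,E)↓ ≼ A↓

infer(Γ,E), by cases on E:

x          require (x:A) ∈ Γ;  return A
x⟨E′:A′⟩   require Γ = Γ₁(x:A:=E₀)Γ₂
           emit (E′,A′) is an instance of (E₀,A)
           check(Γ₁,E′,A′);  return A′
U          return axiom(U)
I^S        return indtype(I)
c          return constrtype(c,X)
Πx:A.B     return rule(sort(Γ,A), sort(Γ(x:A),B))
λx:t.E₁    A = fresh(t);  sort(Γ,A);  return Πx:A. infer(Γ(x:A),E₁)
E₁ E₂      require infer(Γ,E₁)↓ = Πx:A.B;  check(Γ,E₂,A);  return B[x:=E₂]

let x:t := E₁ in E₂
           A = fresh(t);  sort(Γ,A);  check(Γ,E₁,A)
           return infer(Γ(x:A:=E₁),E₂)

case_P E₀ of ⟨c_j ⇒ E_j⟩
           require infer(Γ,E₀)↓ = I^S Q̄ W̄, with parameters Q̄ and indices W̄,
                   and that the c_j are the constructors of I
           emit I^S ≼ I^(X+1)
           P′ = fresh(P);  M = infer(Γ,P′)↓
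           require M = ΠΔ.U, where I may be eliminated into U
           emit M ≼ motivetype(Q̄,U,I^(X+1))↓
           check(Γ,E_j,branchtype(Q̄,c_j,X,P′)) for each j
           return P′ W̄ E₀

fix_m ⟨f_k^(n_k) : t_k := E_k⟩   or   cofix_m ⟨f_k : t_k := E_k⟩
           for each k:
              A_k = fresh(t_k);  sort(Γ,A_k)
              emit Y_k is a variable,  t_k = |A_k|^(Y_k),  Y_k ∉ SV(Γ,E_k)
              require that A_k↓ has the shape of an admissible type
              emit that its (co)recursive type has size Y_k,
                   and the side conditions of admissibility
           for each k:  check(Γ(f̄:Ā), E_k, A_k[Y_k:=Y_k+1])
           return A_m[Y_m:=X]
```

The algorithm makes no choice of flags or offsets. All choices are left to the formula.

### 5.4 Well-Formedness

Given a program 𝒫, attach the copies of definitions and label the result with fresh unknowns, obtaining Γ_𝒫. Run `sort` on each declared type and `check` on each body, in the preceding part of Γ_𝒫. Let Φ_𝒫 be the resulting formula.

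Control flow never depends on labels. Omitting the labels thus leaves an ordinary type checker without a termination check, in which ≼ compares only shapes and universes. We define N(𝒫) as its running time, including the attachment of copies, with terms represented as trees. Recursive calls are on smaller terms, so N(𝒫) can be infinite only through an infinite reduction of a type.

### 5.5 Metatheory

**Theorem 5.3 (Soundness and completeness of inference).** Suppose infer(Γ,E) halts with type T and formula Φ. For every valuation θ of the unknowns in Γ and E, and every sized term u, the following are equivalent:

1. θΓ ⊢ θE : u;
2. θ extends to a solution θ′ of Φ with θ′T ≤ u.

If a requirement fails, then (1) holds for no θ and u.

The proof is in Appendix A. Taking E = fresh(|e|) shows that every well-typed e is recovered exactly, with a type at least as good as the given one.

**Theorem 5.4 (Soundness and completeness for programs).** Suppose N(𝒫) is finite. Then the well-formed annotations of 𝒫 are exactly the environments θΓ_𝒫 with θ a solution of Φ_𝒫. The formula is computable in time polynomial in N(𝒫).

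Consequently, the following problem is in NP: given 𝒫 and a number N in unary, decide whether N(𝒫) ≤ N and 𝒫 is typable.

**Proof.** Every annotation has the form θΓ_𝒫. Apply Theorem 5.3 and Lemma 4.2 to each declaration. Different calls use disjoint auxiliary unknowns, so their solutions combine.

The run handles polynomially many templates of polynomial size, so Lemma 5.2 gives the time bound. To test satisfiability, guess the truth values of the atoms and a solution of the resulting integer linear system. A solvable system has a solution of polynomial bit length (Papadimitriou, 1981). ∎

## 6 The Cost of Inference

We now show that the cost isn't peculiar to this algorithm. We analyse derivations by inversion: each ends with the rule for the outermost construct, followed by uses of (conv). Lemma 4.2 turns these uses into the same conditions on sizes that `infer` emits.

### 6.1 Inferring Position Annotations

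**Lemma 6.1.** Some labelling of z has type Nat^s → Nat^r if and only if s ⊑ r or r is not a size variable.

**Proof.** Rule (fix) accepts Nat^τ → Nat^τ, which gives the first alternative. It also accepts Nat^τ → Nat^(r′+1) for τ fresh, which gives the second.

Conversely, suppose the rule uses Nat^τ → Nat^(r₀). If r₀ = τ+l, then s ⊑ s+l ⊑ r. Otherwise O : Nat^(r₀) and r₀ ⊑ r. Then r lies above a successor, so it isn't a variable. ∎

**Theorem 6.2.** Typability is NP-hard for closed, simply typed terms over Nat without definitions or mutual fixpoints. On the hard instances, N is polynomial in the length of the term.

**Proof.** We reduce from vertex cover (Karp, 1972). Take a graph with vertices 1,…,n and edges e₁,…,e_l, and a bound K ≤ n. The variables g_j and h_i below have type Nat → Nat. The capital letters are abbreviations, not definitions of the calculus.

```
E_{i,j} = λw. (λa.λb. O) (h_i w) (h_j w)
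F_(n+1) = (λg₁ … λg_l. λy. y) E_(e₁) … E_(e_l)
F_i     = fix f_i := λm.
            (λh_i. case m of (m; λk. F_(i+1) (S (z (h_i k))))) (λx. x)
D₀      = f
D_(j+1) = λy. case y of (O; D_j)
M       = fix f := λm. case m of (O; λk. D_K (F₁ k))
```

The term M has O(n+l) nodes, and the only redexes in its types apply constant motives to variables. So N is polynomial. We show that M is typable exactly when there is a vertex cover of size at most K. For a set C of vertices, let ε_i be 1 if i ∈ C and 0 otherwise. Let γ_i = ε_i+⋯+ε_n, with γ_(n+1) = 0.

*From a cover C to a typing.* Give f the type Nat^υ → Nat^∞, and f_i the type Nat^(υ_i) → Nat^(υ_i+γ_i). Give h_i the type Nat^∞ → Nat^∞ if i ∈ C, and Nat^(υ_i) → Nat^(υ_i) otherwise.

For each edge {i,j}, one of h_i and h_j accepts every size, so we give w the domain of the other. Thus F_(n+1) can be given the type Nat^s → Nat^s for any s.

Inside F_i we have k : Nat^(υ_i), and Lemma 6.1 gives z (h_i k) the size υ_i+ε_i. By downward induction on i, the second branch returns size υ_i+ε_i+1+γ_(i+1) = υ_i+1+γ_i. The first returns size υ_i+1, which is no larger. So (fix) applies.

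Finally, D_j : Nat^(υ+j) → Nat^∞, and F₁ k has size υ+|C| ⊑ υ+K.

*From a typing to a cover.* Let υ and υ_i be the recursion variables of f and f_i. They are pairwise distinct, since each must be fresh for an environment that contains the earlier ones.

Let h_i have type Nat^(a_i) → Nat^(b_i). It is instantiated with the identity, so a_i ⊑ b_i. Put C = {i : b_i ≠ υ_i}. For i ∉ C we get a_i = υ_i. The size of w in E_{i,j} lies below both a_i and a_j, and no size lies below two distinct variables. Hence C is a cover.

We claim that if this derivation uses F_i at Nat^s → Nat^r, then s+γ_i ⊑ r. For i = n+1 this is the typing of λy.y. For i ≤ n, let f_i have result size r_i. The first branch gives υ_i+1 ⊑ r_i[υ_i:=υ_i+1]. So either r_i = ∞, and the claim holds, or r_i = υ_i+d for some d.

In the latter case, let q be the size at which z (h_i k) is passed to S. The claim for i+1 gives

  q+1+γ_(i+1) ⊑ υ_i+1+d.

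Thus q = υ_i+j with j+γ_(i+1) ≤ d. If j = 0, then Lemma 6.1 forces b_i ⊑ υ_i, so i ∉ C. Hence j ≥ ε_i and d ≥ γ_i, which proves the claim.

By induction on j, the domain size of D_j lies below υ+j. The size of k in M lies above υ. Therefore υ+γ₁ ⊑ υ+K, that is, |C| ≤ K. ∎

With Theorem 5.4, this establishes NP-completeness. Unless P = NP, no polynomial-time way of generating and solving graph constraints can be both sound and complete.

### 6.2 Annotating Definitions

The next two reductions use definitions to describe relations between sizes. Let ⊥ abbreviate Πp:Prop.p, and define aliases of type Type₁:

```
T₀ := Nat → Prop          T_(k+1) := T_k → T_k → Prop
```

The normal form of a sized occurrence of T_k has 2^k sizes. They form its *vector*, a function u from {0,1}^k to sizes. The first bit selects one of the two arguments, whose vectors we call the *halves* of u. Domains are invariant, so subtyping between occurrences of T_k is equality of vectors. The vector of a variable is that of its type.

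Let p and q have type T₀, with sizes a and b. The following propositions have well-typed labellings exactly under the stated conditions.

```
eq(p,q)   = Πw:T₀→Prop. w p → w q                              a = b
le(p,q)   = eq(p, λn. q n)                                     a ⊑ b
next(p,q) = eq(p, λn. q (S n)) → eq(q, λn. case n of (⊥; p))   b = a+1
u x y                                           x, y are the halves of u
```

In `le`, the use of `eq` forces n : Nat^a, so q n needs a ⊑ b. In `next`, the first part needs a+1 ⊑ b and the second needs b ⊑ a+1.

A *clause* r(x̄) ← A₁,…,A_l stands for the Prop-valued definition

```
r := λx̄. Πȳ. A₁ → ⋯ → A_l → ⊥
```

Here ȳ lists the remaining variables, and every variable has a type T_k. Each A_i is one of the four propositions above or a call r′(v̄) of an earlier clause on variables. The vectors of x̄ are the *head vectors*.

**Lemma 6.3 (Clauses).** Consider a program of aliases T_k and clauses.

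1. In a well-typed instance of a clause, the vectors satisfy the stated conditions. The argument vectors of each call r′(v̄) are the head vectors of a well-typed instance of r′.
2. Conversely, suppose the variables of each clause are assigned vectors that satisfy the conditions. Suppose also that the argument vectors of each call are a substitution instance of the head vectors of the clause called. Then the assignment extends to a well-formed annotation in which every instance of every clause is well typed.

**Proof.** Part (1) follows by inversion, using the premise of (def) for calls.

For (2), declare T_k with 2^k distinct variables, so that every vector is available as an instance. Proceed by induction along the program, labelling each call with a suitable instance of the earlier clause. The four conditions are preserved by size substitution, and an instance of an instance is an instance. So the clause and all its instances are well typed. ∎

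Each of our programs ends with a clause goal(p), where p : T₀, followed by this definition of type Nat → Prop:

```
main := fix f : Nat → Prop := λm. (λg : goal f → Prop. ⊥) (λh : goal f. ⊥)
```

Its only flag must be ∗, and f has type Nat^υ → Prop. The name `goal` occurs only in ascriptions, so the freshness condition holds for either choice of SV. Thus `main` can be typed exactly when `goal` has a well-typed instance whose head size is a variable υ.

**Theorem 6.4.** Typability is NP-hard for programs with one fixpoint whose position annotation is supplied. On the hard instances, N is polynomial in the length of the program.

**Proof.** We reduce from positive one-in-three satisfiability (Schaefer, 1978). Given triples of Boolean variables, it asks for an assignment that makes exactly one variable of each triple true.

For each variable i, declare d_i(p,q) ← le(p,q). The clause goal(p) contains next(p,q) and, for each triple {i,j,l}, the calls

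  d_i(p,x), d_j(x,y), d_l(y,q)

with new variables x and y. Definitions are nested to bounded depth, and β-steps substitute only variables. So N is polynomial.

Given a solution ν_i ∈ {0,1}, declare d_i with head sizes (υ, υ+ν_i). In `goal`, give p, x, y and q the sizes υ, υ+ν_i, υ+ν_i+ν_j and υ+1. Lemma 6.3(2) applies.

Conversely, take a well-typed instance of `goal` at υ. For each triple, the sizes of p, x, y and q form a chain from υ to υ+1, so all are finite. The declared head sizes (a_i,b_i) of d_i satisfy a_i ⊑ b_i and have a finite instance. Hence b_i = a_i+ν_i for some natural number ν_i, and every finite instance has the same difference. So ν_i+ν_j+ν_l = 1 for each triple. ∎

### 6.3 An Unavoidable Explosion of Size Variables

Chan et al. exhibit nested definitions for which their algorithm creates exponentially many size variables. In that example, every size could be replaced by ∞. We give programs for which no such economy is possible.

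**Theorem 6.5.** For programs consisting of aliases T_k, clauses of bounded size and `main`:

1. typability is PSPACE-hard;
2. for each power of two n ≥ 2, some typable program with O(n²) definitions has at least 2^n distinct size variables in every well-formed annotation.

Without sizes, each such definition can be checked in a bounded number of steps. It suffices to compare names before unfolding them and to trust the types of earlier definitions.

**Proof.** A *gate* replaces two adjacent bits of a string by a function of those two bits. Let g : {0,1}^n → {0,1}^n be given as a composition of gates. It is PSPACE-hard to decide whether the first bit of g^(2^n)(0^n) is 0.

To see this, encode the configurations of a polynomial-space decider so that the initial one is all zeros and the first bit records rejection. Let halting configurations be fixed points. One step is a polynomial-size circuit, which can be evaluated in place with scratch bits using swaps, copies, constants and NAND gates. The machine halts within 2^n steps.

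For a map h on bit strings, we build a clause r_h(u,v) that forces v = u∘h. Here we use the same letter for a variable and its vector. If h applies φ to the first two bits, take

```
r_h(u,v) ← u x₀ x₁,    x₀ y₀₀ y₀₁,              x₁ y₁₀ y₁₁,
           v x₀′ x₁′,  x₀′ y_φ(00) y_φ(01),     x₁′ y_φ(10) y_φ(11)
```

For the map h⁺(bw) = b h(w), which skips one bit, and for compositions, take

```
r_(h⁺)(u,v)    ← u x y,  v x′ y′,  r_h(x,x′),  r_h(y,y′)
r_(h∘h′)(u,v′) ← r_h(u,v),  r_(h′)(v,v′)
```

Each gate needs O(n) clauses. Composition gives r_g, and n squarings give r_G for G = g^(2^n). Add the following clauses.

```
const₀(p,u) ← eq(p,u)       const_(k+1)(p,u) ← u x x,  const_k(p,x)
first₀(p,u) ← eq(p,u)       first_(k+1)(p,u) ← u x y,  first_k(p,x)

goal(p) ← next(p,q),  u x y,  const_(n−1)(p,x),  const_(n−1)(q,y),
          r_G(u,v),  first_n(p,v)
```

By Lemma 6.3(1) and induction, well-typed instances of these clauses behave as intended. In r_h we have v = u∘h. In const_k all entries of u equal p, and in first_k we have u(0^k) = p.

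In an instance of `goal` at υ, it follows that u(w) = υ+w₁, where w₁ is the first bit of w. It also follows that υ = v(0^n) = u(G(0^n)). So the first bit of G(0^n) is 0.

Conversely, suppose this bit is 0. For a vector u of distinct variables, declare r_h with head vectors (u, u∘h), and first_k with (u(0^k), u). Declare const_k with one variable throughout, and `goal` with υ. Give the remaining variables the vectors just described. Every call is then an instance of the clause called, so Lemma 6.3(2) applies. This proves (1).

For (2), take g(w₁…w_n) = w₂…w_n(1−w₁), a composition of n gates. Its 2n-th power is the identity, and 2n divides 2^n. So G is the identity and the program is typable.

Take any well-formed annotation and follow the squaring clauses down from the instance of `goal` in `main`. For every j ≤ 2^n, we meet a well-typed occurrence of T_n with vector u∘g^j. By (def), all these vectors are instances of the declared vector of T_n. For 0 ≤ j < n, they include

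  u∘g^j : w ↦ υ+w_(j+1)  and  u∘g^(n+j) : w ↦ υ+(1−w_(j+1)).

In particular, no declared entry is ∞. If the entries at w ≠ w′ had the same base, their difference would be the same in every finite instance. But for a bit where w and w′ differ, the two displayed vectors give the differences 1 and −1. So the 2^n entries have distinct bases. ∎

### 6.4 Computation in Types

Two types can be identical without sizes and yet need evaluation once sizes are added.

**Theorem 6.6.** There is a family of closed terms of type Nat → Nat, without definitions, with the following properties.

1. Each has an unsized typing derivation of polynomial size.
2. Each is either typable, or untypable and divergent on the input S O.
3. No algorithm with primitive recursive running time distinguishes the two cases.

**Proof.** Gödel's System T translates into typable terms. Its recursor becomes `fix R := λn. case n of (a; λk. b k (R k))`, with ∞ throughout the result type, and this simulates its reductions.

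System T defines a {0,1}-valued function χ that is not primitive recursive, by diagonalizing against an evaluator for the primitive recursive functions. Let B be the translation of χ applied to a numeral, and put

```
C(y) = case y of (Prop; λ_. Nat)                      (motive λ_. Type₁)
put  = case_(λy. C(y)) B of (⊥; λ_. m)
get  = case_(λy. C(y) → Nat) B of (λ_:Prop. k; λ_. λx. x)
W_B  = fix f := λm. case m of (O; λk. f (get put))
```

Without sizes, put : C(B) and get : C(B) → Nat. The application is typed without evaluating B, which gives (1).

Write C^s for C with size s on the Nat in its second branch, and let υ be the recursion variable of f. If B reduces to O, take put : C^∞(B) and get : C^υ(B) → Nat^υ. Both C^∞(B) and C^υ(B) are convertible with Prop, so W_B is typable.

If B reduces to S O, then C^s(B) ≈ Nat^s. A typing would give put : Nat^a and get : Nat^b → Nat^c with υ+1 ⊑ a ⊑ b ⊑ c ⊑ υ, which is impossible. In this case W_B (S O) reduces to itself in a positive number of steps. This gives (2), and an algorithm as in (3) would make χ primitive recursive. ∎

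## 7 Related Work

### 7.1 Size Inference

Sized types go back to Hughes, Pareto and Sabry (1996). Barthe, Grégoire and Pastawski (2005) give sound and complete inference for a sized System F whose fixpoints carry position annotations, and they extend it to CIC (2006). Sacchini (2013) treats coinductive streams. Chan et al. add definitions and inference of position annotations. The calculus and the recursive outline of our algorithm come from their paper. Theorems 6.2 and 6.4 show that each of these two additions causes NP-hardness by itself.

Blanqui (2005, 2018) shows that satisfiable constraints in the successor algebra have most general solutions. His function symbols come with declared sized types, so the choices of Section 2 don't arise. Our Lemma 4.2 is the analogue of the transitivity elimination that he uses.

Separating constraint generation from constraint solving is standard (Pottier and Rémy, 2005). So is the use of Presburger arithmetic for sizes, which appears in Chin and Khoo (2001), Blanqui and Riba (2006), and Czajka (2020). Avanzini and Dal Lago (2017) infer richer size expressions for complexity analysis. In those systems the size language itself provides the arithmetic. Here it arises from missing annotations, although the language has only a successor.

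### 7.2 Lower Bounds for Type Inference

Doubling a type through nested definitions is the idea behind the lower bounds for ML of Kanellakis and Mitchell (1989) and Mairson (1990). Section 6.3 applies it in a setting where all types are given and only sizes are missing. Making a conversion test perform a hard computation goes back to Statman (1979). In Section 6.4, the test becomes hard only after sizes are added. We know of no earlier complete algorithm or complexity lower bound for size inference in CIC^∗.

## 8 Perspectives on Complete Inference

For our presentation of CIC^∗, completeness is attainable without changing Coq's surface language, whenever the underlying type checker halts. The algorithm is a decision procedure for whole programs, and we have not implemented it. Normalization of CIC^∗ is not settled here, nor is a matching upper bound for the alias programs of Theorem 6.5.

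The lower bounds give a formal counterpart to the experimental conclusion of Chan et al. Unless P = NP, a faster graph solver cannot make exact inference polynomial. Asking users for position annotations cannot do so either, as long as the sizes of definitions are inferred. A predictable implementation for the full language must therefore restrict the accepted programs or ask for more information.

## Appendix A. Proof of Soundness and Completeness

We prove Theorem 5.3 by induction on the run. Each call introduces its own unknowns, so the extensions of θ obtained for successive calls can be accumulated. We keep the name θ for them.

By Lemmas 4.2 and 5.2, the induction hypothesis gives two facts about the calls made during the run.

- **(C)** θΓ ⊢ θE : θA if and only if θ extends to a solution of the formula of check(Γ,E,A).
- **(S)** θΓ ⊢ θA : U′ if and only if θ extends to a solution of the formula of sort(Γ,A) and that call returns a universe U ≤ U′.

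**Soundness.** Let θ solve Φ. By (conv), it suffices to derive θΓ ⊢ θE : θT. We apply the rule for the outermost construct of E. For each erased type or motive we take the value of its fresh template, and for the size s we take θX.

The cases (var), (univ), (ind) and (constr) are immediate. For (def), the emitted formula provides ρ and (C) provides the premise. The premises of (pi), (lam) and (let) come from (S), (C) and the induction hypothesis.

For (app), the induction hypothesis and (conv) give θE₁ the type Πx:θA.θB. Then (C) gives θE₂ the type θA.

For (case), the two emitted comparisons and (conv) give the target the type I^(θX+1) θQ̄ θW̄ and give the motive its required type. The elimination was tested, and (C) types the branches.

For (fix) and (cofix), take t_k = θA_k and υ_k = θY_k. The normal form of t_k witnesses admissibility. The conditions on flags and freshness were emitted, and (S) and (C) give the typing premises.

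**Completeness.** Suppose θΓ ⊢ θE : u. After removing the final uses of (conv), the derivation ends with the rule for the outermost construct of E and concludes a type u₀ ≤ u. We show that no requirement fails and that θ extends to a solution with θT ≤ u₀.

*Rules (var), (univ), (ind) and (constr).* We have θT = u₀, after setting θX = s for a constructor.

*Rule (def).* The substitution used in the derivation satisfies the instance condition. Fact (C) applies to the premise, and θT = u₀.

*Rule (pi).* By (S), the two universes returned are at most those in the derivation. Monotonicity of `rule` gives θT ≤ u₀.

*Rules (lam) and (let).* The type t used in the derivation erases to the ascription, so we can set θA = t. Apply (S) to it and, for (let), apply (C) to the bound term. The induction hypothesis for the body gives a subtype of the body's type in the derivation. This finishes (let). For (lam), use covariance of products in their codomain.

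*Rule (app).* The premises are θE₁ : Πx:t.v and θE₂ : t. The induction hypothesis gives θT₁ ≤ Πx:t.v, where T₁ is the type inferred for E₁. By Lemma 4.2, T₁↓ is a product Πx:A.B with θA = t↓ and θB ≼ v↓. Hence θE₂ : θA by (conv), and (C) applies. Closure under substitution gives θ(B[x:=E₂]) ≤ v[x:=θE₂] = u₀.

*Rule (case).* Suppose the derivation gives the target the type I^(s+1) p̄ ā and uses a motive P₀ into a universe U′. By the induction hypothesis and Lemma 4.2, the inferred type of the target normalizes to I^S Q̄ W̄, where

  θQ̄ = p̄↓,  θW̄ = ā↓,  I^(θS) ≤ I^(s+1).

Set θX = s and θP′ = P₀. The first comparison then holds.

The induction hypothesis for the motive gives θM ≼ motivetype(p̄,U′,I^(s+1))↓. The two sides can differ only in their final universe. So M ends in some U ≤ U′, and θM = motivetype(p̄,U,I^(s+1))↓. This is the second comparison, because θQ̄ ≈ p̄. Elimination into U is allowed by downward closure.

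The branch types used by the algorithm are convertible with those in the derivation, so (conv) and (C) handle the branches. Finally, θT ≈ u₀.

*Rules (fix) and (cofix).* Let the derivation use sized types t_k, variables υ_k and a size s. Set θA_k = t_k, θY_k = υ_k and θX = s. The conditions on flags and freshness are those of the rule, and (S) applies to each A_k.

By Lemma 4.3(2), each A_k↓ has the required shape and θ satisfies its side conditions. Give the copies A_k[Y_k:=Y_k+1] and A_m[Y_m:=X] the values t_k[υ_k:=υ_k+1] and t_m[υ_m:=s]. Then (C) applies to each body, and θT = u₀. ∎
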